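\documentclass{autart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\Real{\mathbb{R}}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{prb}[thm]{Problem}

\begin{document}

\begin{frontmatter}

\title{Smooth Taut Cable Control of a Tethered UAV\\ from Almost Every Recoverable State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper addresses the control of an aerial vehicle whose tether must never go slack. The model is that of Nicotra, Naldi and Garone (ideal cable, nonnegative thrust, unlimited torques), in two or three dimensions. For unlimited thrust and bounded smooth references whose nominal thrust pulls on the cable, the paper determines all states from which some input reaches the reference without losing tension or touching the ground. A closed-form smooth static feedback then achieves exponential tracking from all these states, except those in which the thrust axis points straight at the anchor. Any positive gains can be used, and no Reference Governor is needed. For constant references and a thrust limit above the weight plus the required minimum tension, the same domain property is obtained for a planar fixed cable, and for a cooperating winch with zero minimum tension. For a fixed cable without ground constraint, almost every recoverable state is captured under the thrust limit, in three dimensions as well.
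\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

A tether gives an Unmanned Aerial Vehicle (UAV) a permanent power supply, and its tension can be used to guide a landing \cite{Oh} or to hover with a tilted attitude \cite{NNG}. The last two uses require a taut cable. This is a delicate constraint, because the propellers push in one direction only and the vehicle must rotate to change that direction.

The starting point of this paper is the work of Nicotra, Naldi and Garone \cite{NNG} on the planar problem, in which a winch sets the cable length and the UAV is responsible for the tension. Their main stability result (Proposition 16 of the arXiv version) requires a sufficiently high attitude gain, a limited initial winch speed and an attitude error state of norm less than $\pi/2$. A Reference Governor (RG) then enforces the tension constraint for maneuvers that start near an attainable equilibrium. Nguyen, Nicotra and Garone \cite{Nguyen} extended this combination of local stability and RG to three dimensions, with a fixed cable and bounded thrust. Lee \cite{Lee} proved exponential tracking in three dimensions for a sufficiently fast attitude loop, with an asymptotic statement on the tension. Tognon and Franchi \cite{Tognon} obtained almost global tracking of elevation and link force for a planar link of fixed length by dynamic feedback linearization. Their controller is singular at zero thrust, and the sign of the thrust is left to trajectory planning. For suspended loads, positive tension has been ensured by treating the attitude as an input \cite{Pereira}, and barrier functions have been applied to the commanded force \cite{Haj}. None of these works determines from which states the taut cable problem can be solved.

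The first contribution of this paper is to compute that set. For the planar model of \cite{NNG}, with the cable length set by the winch, it is
\[
\sin(\alpha+\theta)>0\qquad\mbox{or}\qquad r\dot\alpha^2-g\sin\alpha-\ddot r>0,
\]
where $r$, $\alpha$ and $\theta$ are the cable length, the elevation and the pitch. If the winch may react to the state of the UAV, it is the whole state space. The main contribution, Theorem \ref{thm:main}, is an explicit smooth static feedback which solves the problem on this entire set, apart from the attitude that points the thrust at the anchor. The loss of one attitude is topologically unavoidable. Compared with \cite{NNG}, the gain condition, the smallness conditions and the RG are all removed. In addition, convergence is exponential, the ground is avoided, and the result holds in three dimensions and for bounded moving references whose nominal thrust has an outward component.

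The last contribution, Theorem \ref{thm:sat}, treats bounded thrust and constant references in three settings. One of them, a fixed cable in three dimensions without ground constraint, is the setting of \cite{Nguyen}, where local stability is replaced by safe convergence from almost every recoverable state. As in \cite{NNG,Nguyen}, the torques are not limited. The proposed inner loop relies more heavily on the model than the PD loops used there.

\section{PRELIMINARIES}

Let $n\in\{2,3\}$, let $e$ be the last (vertical) basis vector of $\Real^n$, and let $\mathbb S$ be the unit sphere of $\Real^n$. For $q\in\mathbb S$, the matrix $P_q=I-qq^T$ projects onto $q^\perp$. The Euclidean norm is $\|\cdot\|$, and $s_+=\max(s,0)$. Smooth means $C^\infty$. Define the step function
\[
\sigma(s)=\left\{\begin{array}{ll}
0 & s\le0\\
\left(1+\exp\left(\frac1s-\frac1{1-s}\right)\right)^{-1}\quad & 0<s<1\\
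1 & s\ge1.
\end{array}\right.
\]
It is smooth and nondecreasing, and $\sigma(s)/s$ extends smoothly through $s=0$. For $0<s<1/2$, one has $1/\sigma(s)\ge1+\exp(1/s-2)\ge1/s$. Hence
\begin{equation}\label{eq:sigma}
\sigma(s)\le2s,\qquad\forall s\ge0.
\end{equation}
Section \ref{sec:sat} uses Kurzweil's converse Lyapunov theorem in the following form \cite[Theorem 4.17]{Khalil}.

\begin{lem}\label{lem:converse}
Let a locally Lipschitz autonomous system on an open subset of a Euclidean space have an asymptotically stable equilibrium with domain of attraction $\mathcal V$. Then there is a smooth positive definite function $V$ on $\mathcal V$, with compact sublevel sets, such that $\dot V<0$ away from the equilibrium.
\end{lem}

\section{PROBLEM STATEMENT}

\subsection{System Modeling}

Consider a UAV of mass $m$ tethered to the origin. Its position is $p=rq$, with $r>0$ and $q\in\mathbb S$, and its thrust axis is $b\in\mathbb S$. Let $c=q^Tb$. The thrust is $u_1=mf$ and the cable tension is $T=m\tau$. The modeling hypotheses are those of \cite{NNG}.

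\begin{asm}
The cable has no mass, does not stretch, transmits only tension and acts at the center of mass. Drag and actuator dynamics are neglected.
\end{asm}

While the cable is taut, the state $x=(p,v,b,\omega)$, with $\omega\in b^\perp$, obeys
\begin{equation}\label{eq:model}
\dot p=v,\qquad \dot v=fb-ge-\tau q,\qquad \dot b=\omega,\qquad \dot\omega=\frac{u_2}{\mathcal J}-\|\omega\|^2b,
\end{equation}
where $u_2\in b^\perp$ is the attitude input and $\mathcal J>0$. A winch of radius $\rho>0$ and inertia $\mathcal I>0$ is driven by the torque $u_3$. Its equation and the radial component of \eqref{eq:model} are
\begin{equation}\label{eq:tension}
\ddot r=\frac{\rho}{\mathcal I}u_3+\frac{\rho^2}{\mathcal I}m\tau,\qquad
\tau=r\|\dot q\|^2-ge^Tq+fc-\ddot r.
\end{equation}
These two equations determine $(\ddot r,\tau)$ from the state and the inputs. The choice $n=2$, $q=(\cos\alpha,\sin\alpha)$, $b=(\sin\theta,\cos\theta)$ gives the model of \cite{NNG}.

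The winch can prescribe either $\ddot r$ or $\tau$. Indeed, the second equation in \eqref{eq:tension} gives the other quantity, and then $u_3=\mathcal I\ddot r/\rho-\rho m\tau$. Two modes are considered.
\begin{itemize}
\item \textbf{Length mode (L).} As in \cite{NNG}, the winch imposes a smooth law $\ddot r=a_r(t,r,\dot r)$. Then
\begin{equation}\label{eq:tau0}
\tau=\tau_0+fc,\qquad \tau_0:=r\|\dot q\|^2-ge^Tq-a_r.
\end{equation}
A \emph{fixed cable} is the case $a_r=0$, with the states restricted to a given $r$ and $\dot r=0$.
\item \textbf{Assisting mode (A).} The input $u_3$ may depend on the whole state.
\end{itemize}

\begin{rem}
For a rigid body in three dimensions, two components of the torque assign $P_b\ddot b$ freely, which yields \eqref{eq:model}. The third one governs the rotation about $b$. This rotation affects neither the position nor the tension and is not considered here.
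\end{rem}

\subsection{Control Objectives}

Fix a tension margin $\epsilon\ge0$ and a thrust limit $F\in(0,\infty]$, both per unit mass, with the convention $1/\infty=0$. Fix also a flight region $\mathcal P=\{p\neq0:\,e^Tq>\zeta\}$. The value $\zeta=0$ keeps the UAV above the ground, whereas $\zeta=-\infty$ removes the constraint. All states are understood to satisfy $p\in\mathcal P$.

\begin{defn}\label{def:ref}
A smooth reference $(p_d(t),\tau_d(t))$, $t\ge0$, with $p_d=r_dq_d$, is \textbf{attainable} if
\begin{itemize}
\item the vector $w=(p_d,\dot p_d,\ldots,p_d^{(4)},\tau_d,\dot\tau_d,\ddot\tau_d)$ stays in a compact subset of $\mathcal W=\{w:\,p_d\in\mathcal P,\ \tau_d>\epsilon\}$;
\item the nominal thrust $\Phi_d=\ddot p_d+ge+\tau_dq_d$ satisfies $\inf_t q_d^T\Phi_d>0$ and $\sup_t\|\Phi_d\|<F$.
\end{itemize}
The reference state is $x_d=(p_d,\dot p_d,b_d,\dot b_d)$, where $b_d=\Phi_d/\|\Phi_d\|$.
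\end{defn}

For $F=\infty$, the second condition holds whenever $\tau_d$ is large enough. It also holds at every attainable setpoint of \cite{NNG}, where $q_d^T\Phi_d=g\sin\bar\alpha+\tau_d$ with $\bar\alpha\in[0,\pi]$. The two endpoints of this interval are covered by taking $\zeta\in(-1,0)$.

\begin{prb}\label{prb}
Given an attainable reference, find inputs such that $x(t)-x_d(t)\to0$ and
\begin{equation}\label{eq:constraints}
\tau(t)>\epsilon,\qquad p(t)\in\mathcal P,\qquad 0\le f(t)\le F,\qquad\forall t\ge t_0.
\end{equation}
\end{prb}

\section{RECOVERABLE STATES}

This section establishes what no controller can exceed. A state is \emph{recoverable} at time $t_0$ if some piecewise continuous inputs solve Problem \ref{prb} from it, in the given winch mode. Let $\mathcal R_{t_0}$ be the set of these states. In mode (L), define
\begin{equation}\label{eq:A}
\mathcal A_t=\{x:\ c>c_0\ \mbox{ or }\ \tau_0>\epsilon\},\qquad c_0:=\frac{\epsilon-\tau_0}{F}.
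\end{equation}
In mode (A), let $\mathcal A_t$ be the whole state space. In both modes, let
\[
\mathcal D_t=\{x\in\mathcal A_t:\ b\ne-q\}.
\]
The subscript is dropped when these sets do not depend on time.

\begin{prop}\label{prop:necessary}
The inclusion $\mathcal R_t\subset\mathcal A_t$ holds. Moreover, from any state in $\mathcal A_{t_0}\setminus\mathcal D_{t_0}$ there are inputs which satisfy the constraints and give $x(t)\in\mathcal D_t$ for all small $t-t_0>0$.
\end{prop}
\begin{pf}
The inclusion only concerns mode (L). Outside $\mathcal A_t$, one has $\tau_0\le\epsilon$ and $c\le c_0$, with $c_0\ge0$. Thus $fc\le fc_0\le\epsilon-\tau_0$ for every allowed thrust, and $\tau\le\epsilon$.

Now let $x(t_0)\in\mathcal A_{t_0}$ with $b=-q$, and apply $f=0$. In mode (L), \eqref{eq:A} forces $\tau_0>\epsilon$, so $\tau>\epsilon$ for a short time. In mode (A), let the winch impose any $\tau>\epsilon$. Choose a smooth $u_2$ such that $\ddot b+\ddot q\ne0$ at $t_0$. By Taylor's formula, $b+q\neq0$ for small $t-t_0>0$. $\hfill\Box$
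\end{pf}

The next statement is an instance of the obstruction described in \cite{Bhat}.

\begin{prop}\label{prop:topology}
Let a locally Lipschitz time-invariant state feedback make an equilibrium of \eqref{eq:model} asymptotically stable. For every $(p,v)$, there is an attitude $b$ such that $(p,v,b,0)$ is outside the domain of attraction.
\end{prop}
\begin{pf}
Otherwise the compact set $\{(p,v,b,0):\,b\in\mathbb S\}$ is attracted uniformly. The $b$-component of the flow is then a homotopy from the identity of $\mathbb S$ to a map with values in a small cap. This is impossible, since $\mathbb S$ is not contractible. $\hfill\Box$
\end{pf}

Hence, such a feedback must give up at least one attitude at each $(p,v)$ where all attitudes belong to $\mathcal A$. The set $\mathcal D$ gives up exactly one attitude there, and none elsewhere.

\section{CONTROL ARCHITECTURE}

The scheme keeps the division of \cite{NNG} into a \textbf{ground control} unit and an \textbf{onboard control} unit. On board, the \textbf{outer loop} computes a desired thrust vector and the \textbf{inner loop} produces $u_1$ and $u_2$.

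The new element is the inner loop. Its thrust law keeps the cable taut at every attitude where this is possible. Its attitude error $\xi$ diverges at the boundary of the allowed attitudes, a set that depends on the velocity, and also bounds the disturbance seen by the outer loop. The torque makes $\xi$ obey a stable linear equation. The two loops therefore form a cascade, and no small gain condition arises.

Several ingredients are classical. Constraints are removed by a change of coordinates in \cite{Bech,Graichen}, and stereographic attitude coordinates appear in \cite{Tsiotras}. Dividing the thrust by the cosine of the tilt is the usual altitude law \cite{Lozano}. Weighting an error by the gradient of an outer Lyapunov function is in the spirit of backstepping \cite{Sepulchre}. The separation of radial and tangential thrust follows \cite{NNG,Lee}.

\section{GROUND CONTROL}

In mode (L), let $y_1=\ln(r/r_d)$ and
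\begin{equation}\label{eq:ground}
a_r=\frac{\dot r^2}{r}+r\left(\frac{d^2}{dt^2}\ln r_d-k_{Pr}y_1-k_{Dr}\dot y_1\right),
\end{equation}
with $k_{Pr},k_{Dr}>0$. Differentiating $y_1$ twice gives $\ddot y_1=-k_{Pr}y_1-k_{Dr}\dot y_1$. Consequently, $r$ stays positive and $r/r_d\to1$ for any initial winch speed. If $y_1=\dot y_1=0$ initially, then $r\equiv r_d$. Prescribed length profiles, and in particular the fixed cable, are therefore included.

In mode (A), the winch imposes $\tau=\tau_c$, where $\tau_c$ is supplied by the outer loop.

\section{ONBOARD CONTROL}

The inner loop will be designed for any outer loop of the following type, so that it can be reused in Section \ref{sec:sat}.

\begin{defn}\label{def:outer}
Let $\mathcal V$ be an open set of translational states $(p,v)$. An \textbf{admissible outer loop} on $\mathcal V$ is a pair of smooth functions $a_c(t,p,v)$, $\tau_c(t,p,v)$ such that $\Phi_c=a_c+ge+\tau_cq$ satisfies
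\begin{equation}\label{eq:admissible}
\tau_c>\epsilon,\qquad q^T\Phi_c>0,\qquad\|\Phi_c\|\le F,
\end{equation}
and such that, in mode (L), $q^T(a_c+ge)=-\tau_0$.
\end{defn}

The last condition means that the desired acceleration $a_c$ agrees with the winch law. Write
\[
f_c=\|\Phi_c\|,\qquad b_c=\Phi_c/f_c,\qquad c_c=q^Tb_c,\qquad
\mathcal D_t(\mathcal V)=\{x\in\mathcal D_t:\,(p,v)\in\mathcal V\}.
\]

\subsection{Outer Loop Control}

Let $F=\infty$ and $\zeta\in(-1,1)$, and define
\[
\Psi(p)=\left(\ln r,\ \frac{q_1}{q_n-\zeta},\ldots,\frac{q_{n-1}}{q_n-\zeta}\right).
\]
Each upward ray from the point $\zeta e$ meets $\mathbb S$ once and transversally. Hence $\Psi$ is a diffeomorphism from $\mathcal P$ onto $\Real^n$. Let $y=\Psi(p)-\Psi(p_d)$, let $K_P=\mathrm{diag}(k_{Pr},k_{P\alpha}I)$ and $K_D=\mathrm{diag}(k_{Dr},k_{D\alpha}I)$, and fix $0<N_0<\inf_tq_d^T\Phi_d$. The outer loop is
\begin{align}
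a_c&=D\Psi(p)^{-1}\left(\frac{d^2}{dt^2}\Psi(p_d)-D^2\Psi(p)[v,v]-K_Py-K_D\dot y\right),\label{eq:ac}\\
\tau_c&=\tau_d+(N_0-N)\left(1-\sigma(N/N_0)\right),\qquad N:=q^T(a_c+ge)+\tau_d.\label{eq:tauc}
\end{align}

\begin{prop}\label{prop:outer}
The outer loop \eqref{eq:ac}-\eqref{eq:tauc} is admissible on $\mathcal P\times\Real^n$, both in mode (A) and in mode (L) with \eqref{eq:ground}. Along any motion,
\begin{equation}\label{eq:y}
\ddot y=-K_Py-K_D\dot y+D\Psi(p)(\dot v-a_c).
\end{equation}
\end{prop}
\begin{pf}
Equation \eqref{eq:y} is the chain rule. Its first row shows that $\dot v=a_c$ gives $\ddot r=a_r$. This means $q^Ta_c=a_r-r\|\dot q\|^2$, which is the condition required in mode (L). The product in \eqref{eq:tauc} vanishes for $N\ge N_0$ and is nonnegative otherwise, so $\tau_c\ge\tau_d>\epsilon$. Finally,
\[
q^T\Phi_c=\sigma(N/N_0)N+\left(1-\sigma(N/N_0)\right)N_0>0.\qquad\Box
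\]
\end{pf}

\subsection{Inner Loop Control}

Consider any $F\in(0,\infty]$ and any admissible outer loop. In mode (A), set
\begin{equation}\label{eq:fA}
f=f_c,\qquad h=1,\qquad\gamma=4f_c.
\end{equation}
In mode (L), Definition \ref{def:outer} gives $\tau_c=\tau_0+f_cc_c>\epsilon$, with $c_c>0$ and $f_c\le F$. It follows that $c_c>c_0$. Define
\[
\kappa=\frac{c-c_0}{c_c-c_0},\qquad\ell=\frac{f_c}F,\qquad s_0=\sigma\left(\frac{\tau_0-\epsilon}g\right),\qquad s_1=\sigma(2\kappa),
\]
\[
h=s_1+(1-s_1)s_0,\qquad\gamma=4f_c\left(1+\frac8{c_c-c_0}\right).
\]
Note that $h\in[0,1]$, and that $h>0$ exactly on $\mathcal A_t$. The thrust law is
\begin{equation}\label{eq:fL}
f=\left\{\begin{array}{ll}s_1f_1/h\quad&\kappa>0\\0&\kappa\le0,\end{array}\right.
\qquad f_1:=\frac{f_c}{\ell+(1-\ell)\kappa}.
\end{equation}

\begin{prop}\label{prop:thrust}
In both modes, $f$ is smooth for $x\in\mathcal D_t(\mathcal V)$ and ensures $0\le f\le F$, $\tau>\epsilon$ and
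\begin{equation}\label{eq:mismatch}
\|\dot v-a_c\|\le\frac{\gamma}{4h}\|b-b_c\|.
\end{equation}
In mode (L) with $F=\infty$, the condition $\kappa\ge1/2$ implies $\tau=\tau_c$.
\end{prop}
\begin{pf}
In mode (A), $\tau=\tau_c$ and $\dot v-a_c=f_c(b-b_c)$, which gives the claims. Consider mode (L).

\textit{Smoothness and limits.} If $F<\infty$, then $\ell>0$ and $f_1$ is smooth near $\kappa=0$. If $F=\infty$, then $f=f_c\sigma(2\kappa)/(\kappa h)$, which is also smooth. For $\kappa>0$, one has $0\le f\le f_1\le F$.

\textit{Tension.} If $\kappa\le0$, then $\tau=\tau_0>\epsilon$ by \eqref{eq:A}. Let $\kappa>0$. From $c=(1-\kappa)c_0+\kappa c_c$ and $f_cc_0=\ell(\epsilon-\tau_0)$, it follows that
\[
f_cc-(\epsilon-\tau_0)\left(\ell+(1-\ell)\kappa\right)=\kappa(\tau_c-\epsilon).
\]
Multiplying by $f_1/f_c$ gives $\tau_0+f_1c-\epsilon=\kappa f_1(\tau_c-\epsilon)/f_c$. Therefore
\begin{equation}\label{eq:tensionsplit}
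\tau-\epsilon=\frac{s_1}h\,\frac{\kappa f_1}{f_c}(\tau_c-\epsilon)+\frac{(1-s_1)s_0}h(\tau_0-\epsilon).
\end{equation}
The first term is positive and the second is nonnegative. If $F=\infty$ and $\kappa\ge1/2$, then $\kappa f_1=f_c$ and $s_1=h=1$, so $\tau=\tau_c$.

\textit{Acceleration error.} For $\kappa>0$, the denominator of $f_1$ is at least $\min(1,\kappa)$. If $\kappa\ge1/2$, then $f=f_1$ and $|f-f_c|\le2f_c|1-\kappa|$. If $\kappa<1/2$, then \eqref{eq:sigma} gives $0\le f\le4f_c/h$, so $|f-f_c|\le4f_c/h$. In both cases,
\[
|f-f_c|\le\frac{8f_c}h|1-\kappa|\le\frac{8f_c}{h(c_c-c_0)}\|b-b_c\|.
\]
Since $\tau-\tau_c=q^T(fb-\Phi_c)$, one has $\dot v-a_c=P_q(fb-\Phi_c)$. The norm of this vector is at most $|f-f_c|+f_c\|b-b_c\|$, which proves \eqref{eq:mismatch}. $\hfill\Box$
\end{pf}

With the thrust and the winch so defined, $\dot v$ is a smooth function of $(t,p,v,b)$. Let $\mathcal L$ denote the time derivative along \eqref{eq:model} for $u_2=0$, including the explicit dependence on $t$. Given a smooth weight $\mu(p,v)>0$, define
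\begin{equation}\label{eq:xi}
S(b)=\frac{P_qb}{1+q^Tb},\qquad
\xi=\mu\gamma\left(\frac{S(b)}h-S(b_c)\right),\qquad
\eta=P_q\mathcal L\xi.
\end{equation}
Both $\xi$ and $\eta$ lie in $q^\perp$. Let $M:b^\perp\to q^\perp$ be the differential of $\xi$ with respect to $b$.

\begin{prop}\label{prop:coordinates}
For $x\in\mathcal D_t(\mathcal V)$, the map $M$ is invertible, $\xi=0$ if and only if $b=b_c$, and
\begin{equation}\label{eq:dominate}
\mu\|\dot v-a_c\|\le\|\xi\|.
\end{equation}
Moreover, $x\mapsto(p,v,\xi,\eta)$ is a diffeomorphism from $\mathcal D_t(\mathcal V)$ onto
\[
\mathcal Z=\{(p,v,\xi,\eta):\ (p,v)\in\mathcal V,\ \xi,\eta\in q^\perp\},
\]
and its inverse depends smoothly on $t$.
\end{prop}
\begin{pf}
See Appendix \ref{app:coordinates}. $\hfill\Box$
\end{pf}

The attitude input can now be chosen as
\begin{equation}\label{eq:u2}
u_2=-\mathcal JM^{-1}\left(P_q\mathcal L\eta+k_{P\theta}\xi+k_{D\theta}\eta\right).
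\end{equation}
This is a static feedback, since $\eta$ and $\mathcal L\eta$ are functions of $(t,x)$.

\begin{prop}\label{prop:inner}
Let $\lambda_0>0$ be such that the roots of $s^2+k_{D\theta}s+k_{P\theta}$ have real part less than $-\lambda_0$. There is a constant $C_\theta$, depending only on these three numbers, such that every closed-loop solution in $\mathcal D_t(\mathcal V)$ satisfies
\begin{equation}\label{eq:xidecay}
\|(\xi,\eta)(t)\|\le C_\theta\exp(-\lambda_0(t-t_0))\,\|(\xi,\eta)(t_0)\|.
\end{equation}
A maximal solution along which $(p,v)$ stays in a compact subset of $\mathcal V$ is defined for all $t\ge t_0$.
\end{prop}
\begin{pf}
The function $\xi$ does not depend on $\omega$. Hence $\eta=P_q\dot\xi=M\omega+\eta_0(t,p,v,b)$ for a smooth $\eta_0$, and
\[
P_q\dot\eta=P_q\mathcal L\eta+Mu_2/\mathcal J=-k_{P\theta}\xi-k_{D\theta}\eta.
\]
Let the columns of $E(t_0)$ be an orthonormal basis of $q(t_0)^\perp$, and let $\dot E=-q\dot q^TE$. This equation preserves $q^TE=0$ and $E^TE=I$. The vector $\hat\xi=E^T\xi$ satisfies $\dot{\hat\xi}=E^T\eta$ and
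\[
\ddot{\hat\xi}+k_{D\theta}\dot{\hat\xi}+k_{P\theta}\hat\xi=0,
\]
which gives \eqref{eq:xidecay}. If $(p,v)$ stays in a compact subset of $\mathcal V$, then $(p,v,\xi,\eta)$ stays in a compact subset of $\mathcal Z$. By Proposition \ref{prop:coordinates}, on bounded time intervals $(t,x)$ stays in a compact subset of the domain of the feedback. The solution can therefore be continued indefinitely. $\hfill\Box$
\end{pf}

The main result follows by connecting the two loops.

\begin{thm}\label{thm:main}
Let $n\in\{2,3\}$, $F=\infty$, $\zeta\in(-1,1)$, and let the reference be attainable. Choose any positive gains $k_{Pi},k_{Di}$, $i\in\{r,\alpha,\theta\}$, and any $\lambda_0>0$ such that all roots of the polynomials $s^2+k_{Di}s+k_{Pi}$ have real part less than $-\lambda_0$. Apply \eqref{eq:ac}, \eqref{eq:tauc} and \eqref{eq:u2}, where $\mu$ is the Frobenius norm of $D\Psi(p)$. In mode (L), apply \eqref{eq:ground} and \eqref{eq:fL}. In mode (A), apply $\tau=\tau_c$ and \eqref{eq:fA}.

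This feedback is smooth for $x\in\mathcal D_t$, and time-invariant for constant references. It makes $x_d$ exponentially stable. For every $x(t_0)\in\mathcal D_{t_0}$:
\begin{enumerate}
\item the solution exists, stays in $\mathcal D_t$ and satisfies \eqref{eq:constraints} for all $t\ge t_0$, with bounded inputs and $\inf_t\tau>\epsilon$;
\item the error $X=(y,\dot y,\xi,\eta)$ satisfies
\begin{equation}\label{eq:main}
\|X(t)\|\le C\exp(-\lambda_0(t-t_0))\,\|X(t_0)\|,
\end{equation}
where $C$ depends only on the gains and on $\lambda_0$, and $\|x(t)-x_d(t)\|=O(\exp(-\lambda_0t))$;
\item after a finite time, $\tau(t)=\tau_d(t)$ exactly.
\end{enumerate}
Moreover, $\mathcal R_t=\mathcal A_t$. The feedback thus solves Problem \ref{prb} from every recoverable state with $b\ne-q$.
\end{thm}
\begin{pf}
Smoothness follows from Propositions \ref{prop:outer}-\ref{prop:coordinates}. By \eqref{eq:dominate}, the last term of \eqref{eq:y} has norm at most $\|\xi\|$. Variation of constants and \eqref{eq:xidecay} then give \eqref{eq:main} on the interval of existence. Since $\Psi$ is a diffeomorphism onto $\Real^n$ and the reference is attainable, $(p,v)$ stays in a compact subset of $\mathcal P\times\Real^n$. The solution is therefore defined for all $t\ge t_0$ by Proposition \ref{prop:inner}, and it satisfies \eqref{eq:constraints} by Proposition \ref{prop:thrust}.

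By \eqref{eq:main}, a solution starting from $X=0$ keeps $X=0$. Along it, $p=p_d$, $a_c=\ddot p_d$ and $N=q_d^T\Phi_d>N_0$. Hence $\Phi_c=\Phi_d$ and $b=b_d$, so this solution is $x_d$.

All formulas depend on time only through $w(t)$, and they are smooth for $w\in\mathcal W$. The proof of Proposition \ref{prop:coordinates} applies with $w$ as the parameter, so $x$ is a smooth function of $(w,X)$. Since $(w,X)$ stays in a compact set, the inputs are bounded and $\tau-\epsilon$ has a positive lower bound. Smooth maps are Lipschitz on compact sets. Therefore $\|x-x_d\|=O(\|X\|)$ along the solution, and the two errors are equivalent near $x_d$, uniformly in $t$. This proves the first two items and exponential stability.

As $X\to0$, one has $N-q_d^T\Phi_d\to0$ and, in mode (L), $\kappa\to1$. After a finite time, $N\ge N_0$ and $\kappa\ge1/2$, so that $\tau=\tau_c=\tau_d$.

Finally, it has been shown that $\mathcal D_t\subset\mathcal R_t$ for all $t$. Proposition \ref{prop:necessary} then gives $\mathcal R_t=\mathcal A_t$. $\hfill\Box$
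\end{pf}

\begin{rem}
The proof gives a common bound on the inputs for each compact set of initial states in $\mathcal D_{t_0}$. No bound is claimed on the whole of $\mathcal D_{t_0}$. In mode (L), no controller could have one: by \eqref{eq:tau0}, a state with $\tau_0<\epsilon$ needs $f>(\epsilon-\tau_0)/c$.
\end{rem}

\section{THRUST SATURATION}\label{sec:sat}

In this section the reference is constant, and $F$ is finite with
\[
\delta:=F-g-\epsilon>0.
\]
The inner loop already respects the thrust limit, so only the outer loop has to change. The following lemma transfers the properties of the \emph{ideal loop} $\dot p=v$, $\dot v=a_c$ to the full system.

\begin{lem}\label{lem:lift}
Consider a time-invariant admissible outer loop on $\mathcal V$. Let $V\ge0$ be a smooth function on $\mathcal V$, with compact sublevel sets, which does not increase along the ideal loop. Apply the inner loop with $\mu=(1+\|\partial V/\partial v\|^2)^{1/2}$ and any $k_{P\theta},k_{D\theta}>0$. Then every solution starting in $\mathcal D(\mathcal V)$ exists for all times, stays in a compact subset of $\mathcal D(\mathcal V)$ and satisfies \eqref{eq:constraints}. Its limit set is connected, lies in $\{\xi=\eta=0\}$ and consists of trajectories of the ideal loop along which $V$ is constant.
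\end{lem}
\begin{pf}
Inequality \eqref{eq:dominate} gives $\dot V\le\|\xi\|$, and $\|\xi\|$ is integrable by \eqref{eq:xidecay}. Hence $V$ is bounded, and the first claims follow from Propositions \ref{prop:thrust}-\ref{prop:inner}. The function $V+\int_t^\infty\|\xi\|$ is nonincreasing, so $V$ converges. The limit set is nonempty, connected and invariant, and $V$ is constant on it. On this set $\xi=\eta=0$, and so $\dot v=a_c$. $\hfill\Box$
\end{pf}

With bounded thrust, a fast descent cannot be stopped in time. For a planar fixed cable, the limit is a braking curve of the kind used in time-optimal path following \cite{Bobrow}. Let $B$ solve, on $[0,\pi]$,
\begin{equation}\label{eq:B}
B'=G(\alpha,B),\quad B(0)=0,\qquad
G(\alpha,s):=2\sqrt{F^2-(\epsilon+g\sin\alpha-s)_+^2}-2g\cos\alpha.
\end{equation}
For $s\ge0$, the function $G$ is Lipschitz. The triangle inequality gives $\|(g|\cos\alpha|+\delta,\ g\sin\alpha+\epsilon)\|\le F$, so $2\delta\le G\le2(F+g)$. Consequently,
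\begin{equation}\label{eq:Bbounds}
2\delta\alpha\le B(\alpha)\le2(F+g)\alpha.
\end{equation}
If $\epsilon=0$ and $F\ge3g/2$, then $B(\alpha)=2(F\alpha-g\sin\alpha)$, because this function is at least $g\sin\alpha$.

Three settings are considered, each with its own set $\mathcal V$.
\begin{itemize}
\item[(a)] \textbf{Planar fixed cable above the ground:} $n=2$, $\zeta=0$ and
\[
\mathcal V=\left\{0<\alpha<\pi,\ \ -\sqrt{B(\alpha)/r}<\dot\alpha<\sqrt{B(\pi-\alpha)/r}\right\}.
\]
\item[(b)] \textbf{Assisting winch above the ground:} $n\in\{2,3\}$, $\zeta=0$, $\epsilon=0$ and, with $z=e^Tp$,
\[
\mathcal V=\left\{z>0,\ \ \dot z>-\sqrt{2\delta z}\right\}.
\]
\item[(c)] \textbf{Fixed cable without ground constraint:} $n\in\{2,3\}$, $\zeta=-\infty$, and $\mathcal V$ contains all translational states.
\end{itemize}

\begin{prop}\label{prop:satouter}
In each setting, given a constant attainable reference, there are an outer loop and a function $V$ on $\mathcal V$ satisfying the hypotheses of Lemma \ref{lem:lift}, with $\tau_c=\tau_d$ near $(p_d,0)$. The point $(p_d,0)$ is an equilibrium of the ideal loop with Hurwitz linearization. It is the only trajectory along which $V$ is constant, except in setting (c), where there is also a hyperbolic saddle at $(-p_d,0)$.
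\end{prop}
\begin{pf}
See Appendix \ref{app:outer}. $\hfill\Box$
\end{pf}

\begin{thm}\label{thm:sat}
Let $g+\epsilon<F<\infty$ and let the reference be constant and attainable. In each setting, and for any $k_{P\theta},k_{D\theta}>0$, there is a smooth time-invariant feedback which keeps $\mathcal D(\mathcal V)$ forward invariant, enforces \eqref{eq:constraints} on it and makes $x_d$ locally exponentially stable. Moreover:
\begin{enumerate}
\item in settings (a) and (b), the recoverable set is
\[
\mathcal R=\{x\in\mathcal A:\ (p,v)\in\mathcal V\},
\]
and the feedback solves Problem \ref{prb} from every recoverable state with $b\ne-q$;
\item in setting (c), it solves Problem \ref{prb} from all states of $\mathcal A\supset\mathcal R$ outside a set of measure zero.
\end{enumerate}
\end{thm}
\begin{pf}
Combine Proposition \ref{prop:satouter} with Lemma \ref{lem:lift}. Every solution starting in $\mathcal D(\mathcal V)$ satisfies the constraints and converges to an equilibrium of the ideal loop, with $\xi=\eta=0$. Express $\xi$ and $\eta$ in a local frame of $q^\perp$. The Jacobian at such an equilibrium is block triangular. Its diagonal blocks are the linearization of the ideal loop and the Hurwitz matrix of the inner loop. Hence $x_d$ is locally exponentially stable.

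In setting (c), the second equilibrium is a hyperbolic saddle. By the stable manifold theorem, the states converging to it form an immersed submanifold of lower dimension. This submanifold and $\{b=-q\}$ have measure zero, which proves the second item.

In settings (a) and (b), all of $\mathcal D(\mathcal V)$ is attracted. Since $\mathcal V$ is open, Proposition \ref{prop:necessary} shows that every $x\in\mathcal A$ with $(p,v)\in\mathcal V$ is recoverable. It remains to exclude $(p,v)\notin\mathcal V$.

In setting (a), the constraint $fc>\epsilon-\tau_0$ limits the tangential thrust to $(F^2-(\epsilon-\tau_0)_+^2)^{1/2}$. Thus $2r\ddot\alpha\le G(\alpha,r\dot\alpha^2)$. Let $\Delta=B(\alpha)-r\dot\alpha^2$ and let $L_G$ be a Lipschitz constant of $G$. While $\dot\alpha<0$,
\[
\dot\Delta=\dot\alpha\left(G(\alpha,B(\alpha))-2r\ddot\alpha\right)\le L_G|\dot\alpha||\Delta|.
\]
Suppose that $\dot\alpha<0$ and $\Delta\le0$ initially. Gronwall's inequality keeps $\Delta\le0$, and by \eqref{eq:Bbounds} the bound $\dot\alpha\le-\sqrt{2\delta\alpha/r}$ persists while $\alpha>0$. The ground is therefore reached in finite time. The other boundary is symmetric under $\alpha\mapsto\pi-\alpha$.

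In setting (b), the cable pulls downwards, so $\ddot z\le\delta$. Hence $2\delta z-\dot z^2$ does not increase while $\dot z<0$. The condition $\dot z\le-\sqrt{2\delta z}$ then persists until the ground is reached. $\hfill\Box$
\end{pf}

\begin{rem}
The sets in Theorem \ref{thm:sat} are explicit. In settings (a) and (b), however, the weight $\mu$ comes from Lemma \ref{lem:converse}, so the feedback is not in closed form.
\end{rem}

\section{EXAMPLES}

The values below follow directly from the formulas; no simulation is involved. The maneuver studied in \cite{NNG} starts from $\alpha=\pi/8$ and $\theta=\pi/10$, and the cascade controller of that paper loses tension unless the RG is added. Since $\sin(\alpha+\theta)>0$, this configuration belongs to $\mathcal D$ for all values of $\dot r$, $\dot\alpha$ and $\dot\theta$. Theorem \ref{thm:main} therefore completes the maneuver with a taut cable and above the ground, for any initial velocities and any positive gains.

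Consider next setting (a) with $r=1\,[m]$, $F=2g$ and $\epsilon=0$, and let the UAV pass over the anchor. At this point $c=\cos\theta$, $\tau_0=r\dot\alpha^2-g$ and $B(\pi/2)=2g(\pi-1)$. Theorem \ref{thm:sat} gives three regimes.
\begin{itemize}
\item For $|\dot\alpha|\le\sqrt{g/r}\approx3.13\,[rad/s]$, recovery is possible if and only if $\cos\theta>(g-r\dot\alpha^2)/(2g)$. For $\dot\alpha=0$, this means $|\theta|<\pi/3$.
\item For $\sqrt{g/r}<|\dot\alpha|<\sqrt{2g(\pi-1)/r}\approx6.48\,[rad/s]$, every attitude is recoverable, and the feedback succeeds unless $\theta=\pi$.
\item At higher speeds, no input solves the problem.
\end{itemize}

\section{CONCLUSIONS}

For unlimited thrust, the taut cable problem can be solved from every state at which the constraint can be met at the initial instant. A smooth static feedback with arbitrary positive gains does so, up to one attitude. The same inner loop reaches the exact recoverable set under bounded thrust, again up to one attitude, in two settings, and almost all of it in a third. The paper does not determine the recoverable set under torque limits. In the length mode with bounded thrust, it also leaves open the cases of a moving winch and of three-dimensional flight with a ground constraint.

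\appendix

\section{Proof of Proposition \ref{prop:coordinates}}\label{app:coordinates}

Fix $(t,p,v)$. The stereographic projection $s=S(b)$ is a diffeomorphism from $\mathbb S\setminus\{-q\}$ onto $q^\perp$. With $s_c=S(b_c)$, it satisfies
\[
c=\frac{1-\|s\|^2}{1+\|s\|^2},\qquad
\|b-b_c\|=\frac{2\|s-s_c\|}{\sqrt{(1+\|s\|^2)(1+\|s_c\|^2)}}\le2\|s-s_c\|.
\]
The function $h$ depends on $b$ only through $c$. It is nondecreasing in $c$ and equals $1$ for $c\ge c_c$. Hence $1/h=\varphi(\|s\|^2)$, where $\varphi\ge1$ is smooth and nondecreasing, and $\varphi=1$ for $\|s\|\le\|s_c\|$.

The radial map $s\mapsto\varphi s$ has the Jacobian $\varphi I+2\varphi'ss^T\succeq I$, and the norm of its value increases strictly with $\|s\|$. Two cases must be distinguished.\\
\textbf{1-} In mode (A), or if $\tau_0>\epsilon$, the domain of this map is $q^\perp$, and $\|\varphi s\|\ge\|s\|$.\\
\textbf{2-} In mode (L) with $\tau_0\le\epsilon$, one has $0\le c_0<1$. The domain $\{c>c_0\}$ is then an open ball in $q^\perp$, and $h=\sigma(2\kappa)$ tends to zero at its boundary.\\
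In both cases the map is a diffeomorphism onto $q^\perp$. The quantities $\mu$, $\gamma$ and $s_c$ do not depend on $b$. Therefore $b\mapsto\xi$ is a diffeomorphism from the attitudes allowed in $\mathcal D_t$ onto $q^\perp$, and it vanishes at $b_c$. In particular, $M$ is invertible.

Since $\eta=M\omega+\eta_0(t,p,v,b)$, the map $\omega\mapsto\eta$ is an affine bijection from $b^\perp$ onto $q^\perp$. Hence $(t,x)\mapsto(t,p,v,\xi,\eta)$ is a bijection with an invertible block triangular differential. Its inverse is smooth by the inverse function theorem.

To prove \eqref{eq:dominate}, consider the identity
\[
(\varphi s-s_c)^T(s-s_c)=\frac{\varphi+1}2\|s-s_c\|^2+\frac{\varphi-1}2\left(\|s\|^2-\|s_c\|^2\right).
\]
The last term is nonnegative, because $\varphi>1$ only if $\|s\|>\|s_c\|$. The Cauchy-Schwarz inequality gives
\[
\|\varphi s-s_c\|\ge\frac\varphi2\|s-s_c\|\ge\frac{\|b-b_c\|}{4h}.
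\]
Multiplying by $\mu\gamma$ and using \eqref{eq:mismatch} yields \eqref{eq:dominate}.

\section{Proof of Proposition \ref{prop:satouter}}\label{app:outer}

The requirement $\tau_c=\tau_d$ can be met last. Indeed, for a given $a_c$, conditions \eqref{eq:admissible} are convex in $\tau_c$. If $a_c(p_d,0)=0$, the value $\tau_d$ satisfies them near $(p_d,0)$ by Definition \ref{def:ref}. Any admissible $\tau_c$ can thus be blended with $\tau_d$ by a smooth cutoff, without changing the ideal loop.

For a fixed cable, $q^Ta_c=-\|v\|^2/r$ is prescribed, and it suffices to choose $P_qa_c$ so that
\begin{equation}\label{eq:Lambda}
\Lambda:=\sqrt{\|P_q(a_c+ge)\|^2+(\epsilon-\tau_0)_+^2}<F.
\end{equation}
The choice $\tau_c=\tau_0+(F^2-\|P_q(a_c+ge)\|^2)^{1/2}$ is then smooth and satisfies \eqref{eq:admissible}. Since $(\epsilon-\tau_0)_+\le\epsilon+g|e^Tq|$, one has $\Lambda\le g+\epsilon+\|P_qa_c\|$. In particular, \eqref{eq:Lambda} holds whenever $\|P_qa_c\|<\delta$.

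\subsection{Setting (a)}

The ideal loop has the form $\ddot\alpha=\beta(\alpha,\dot\alpha)$. Let $\bar\alpha$ be the desired elevation. Since $\mathcal V$ is bounded, there is $k>0$ such that
\[
\beta_0=-k(\alpha-\bar\alpha)-k\dot\alpha
\]
satisfies $r|\beta_0|<\delta$ on $\mathcal V$. Define
\[
(B_1,B_2,\beta_B)=\left\{\begin{array}{ll}
\left(B(\alpha),\ B(\pi-\alpha),\ B'(\alpha)/(2r)\right)&\dot\alpha\le0\\
\left(B(\pi-\alpha),\ B(\alpha),\ -B'(\pi-\alpha)/(2r)\right)\quad&\dot\alpha>0,
\end{array}\right.
\]
\[
\lambda=\frac{r\dot\alpha^2}{B_1}\in[0,1),\qquad\beta_1=\lambda\beta_B+(1-\lambda)\beta_0.
\]
The function $\beta_1$ is locally Lipschitz on $\mathcal V$, because $\lambda$ vanishes at $\dot\alpha=0$.

\textit{Admissibility.} For fixed $\alpha$, the quantity in \eqref{eq:Lambda} is
\[
\Lambda(s,\beta)=\left\|\left(r\beta+g\cos\alpha,\ (\epsilon+g\sin\alpha-s)_+\right)\right\|,\qquad s=r\dot\alpha^2.
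\]
It is convex in $(s,\beta)$. It equals $F$ at $(B_1,\beta_B)$ by \eqref{eq:B}, and it is less than $F$ at $(0,\beta_0)$. Since
\[
(r\dot\alpha^2,\beta_1)=\lambda(B_1,\beta_B)+(1-\lambda)(0,\beta_0),
\]
the law $\beta_1$ satisfies \eqref{eq:Lambda}.

\textit{Attraction.} The term $\beta_B$ opposes the velocity and satisfies $r|\beta_B|\ge\delta>r|\beta_0|$. Hence $\dot\alpha\beta_1\le\dot\alpha\beta_0$. Moreover, $B_2$ increases along the motion while $\dot\alpha\ne0$. Along $\ddot\alpha=\beta_1$, it follows that
\[
\dot\lambda=\frac{2r\dot\alpha}{B_1}(\beta_1-\lambda\beta_B)=\frac{2r\dot\alpha}{B_1}(1-\lambda)\beta_0,\qquad
\frac d{dt}\frac{r\dot\alpha^2}{B_2}\le\frac{2r\dot\alpha}{B_2}\beta_0.
\]
Let $H(\alpha)=1/B(\alpha)+1/B(\pi-\alpha)$ and
\[
V_1=-\ln(1-\lambda)+\frac{r\dot\alpha^2}{B_2}+2rk\int_{\bar\alpha}^\alpha(s-\bar\alpha)H(s)\,ds.
\]
This function is positive definite. It is $C^1$, since the first two terms vanish at $\dot\alpha=0$ together with their gradients. By \eqref{eq:Bbounds}, the integral diverges at $0$ and at $\pi$, so the sublevel sets are compact in $\mathcal V$. The previous formulas give $\dot V_1\le-2rkH(\alpha)\dot\alpha^2$. By LaSalle's principle, $(\bar\alpha,0)$ is asymptotically stable with domain of attraction $\mathcal V$.

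\textit{Smoothing.} For any convex combination of $\beta_0$ and $\beta_1$, the function $W=(\dot\alpha^2+k(\alpha-\bar\alpha)^2)/2$ satisfies $\dot W\le-k\dot\alpha^2$. Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ near the equilibrium and supported in a sublevel set of $W$ that is compact in $\mathcal V$. The law $\beta_2=\chi\beta_0+(1-\chi)\beta_1$ satisfies \eqref{eq:Lambda}. Its trajectories agree with those of $\beta_1$ until they enter that sublevel set, and then converge by LaSalle's principle. The equilibrium remains asymptotically stable with domain of attraction $\mathcal V$, so Lemma \ref{lem:converse} provides a function $V$.

Near any point other than the equilibrium, the constant equal to the value of $\beta_2$ at that point satisfies both $\Lambda<F$ and $\dot V<0$. On a punctured neighborhood of the equilibrium, $\beta_0$ satisfies both. The two conditions are convex in $\beta$. A partition of unity therefore gives a smooth $\beta$ which equals $\beta_0$ near the equilibrium and satisfies both conditions at all other points. Its linearization has the characteristic polynomial $s^2+ks+k$.

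\subsection{Setting (b)}

On $\mathcal V$, let $\nu=\dot z/\sqrt{2\delta z}>-1$ and $\lambda(\nu)=\nu^2(1-\sigma(2\nu))\in[0,1)$. Let $\tilde p=p-p_d$, take $0<k\le\delta/8$, and let $a_0$ have the components $-k\tanh\tilde p_i-k\tanh v_i$. Then $\|a_0\|<\delta/2$. Define
\[
a_c=\lambda\delta e+(1-\lambda)a_0,\qquad\tau_c=(1-\lambda)\delta/2.
\]
This gives $\Phi_c=\lambda Fe+(1-\lambda)(ge+a_0+\delta q/2)$. Since $e^Tq>0$, conditions \eqref{eq:admissible} hold. Because $\lambda$ is of second order at the equilibrium, the linearization has the polynomial $s^2+ks+k$ in each coordinate.

The vertical motion is autonomous and satisfies $\dot\nu=(\ddot z-\delta\nu^2)/\sqrt{2\delta z}$. With $z_d=e^Tp_d$, the function
\[
V_z=\int_0^\nu\frac{2\delta s}{1-\lambda(s)}\,ds+\int_{z_d}^z\frac{k\tanh(s-z_d)}s\,ds
\]
is positive definite and has compact sublevel sets in $\{z>0,\ \nu>-1\}$. Since $\dot z(\lambda-\nu^2)\le0$,
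\[
\dot V_z=\frac{\dot z}z\left(\delta\,\frac{\lambda-\nu^2}{1-\lambda}-k\tanh\dot z\right)\le-\frac{k\dot z\tanh\dot z}z.
\]
By LaSalle's principle and the linearization, $(z,\dot z)$ converges exponentially to $(z_d,0)$. In particular, $\lambda$ is integrable in time.

For a horizontal coordinate, let $W_i=v_i^2/2+k\ln\cosh\tilde p_i$. Then
\[
\dot W_i=-(1-\lambda)kv_i\tanh v_i+\lambda kv_i\tanh\tilde p_i\le k\lambda\sqrt{2W_i},
\]
so $W_i$ is bounded and converges. On the limit set, $\lambda=0$ and $W_i$ is constant, which forces $v_i=\tilde p_i=0$. The domain of attraction is therefore $\mathcal V$, and Lemma \ref{lem:converse} provides $V$.

\subsection{Setting (c)}

Take $0<k<\delta/2$ and
\[
P_qa_c=kP_qq_d-\frac{kv}{\sqrt{1+\|v\|^2}},\qquad V=\frac{\|v\|^2}2+k(r-q_d^Tp).
\]
Since $\|P_qa_c\|<\delta$, condition \eqref{eq:Lambda} holds. The function $V$ has compact sublevel sets and satisfies $\dot V=-k\|v\|^2/\sqrt{1+\|v\|^2}$. It is constant along a trajectory only if $v\equiv0$ and $q=\pm q_d$. In each tangent direction, the characteristic polynomial is $s^2+ks+k/r$ at $q_d$ and $s^2+ks-k/r$ at $-q_d$. The first equilibrium thus has a Hurwitz linearization, and the second is a hyperbolic saddle.

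\end{document}
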